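# On the classical communication and memory needed to sample a determinantal point process

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projection determinantal point processes (DPPs) can be sampled by quantum circuits made of Givens rotations. These circuits can be simulated classically in polynomial time, so it is unclear whether they offer any provable advantage. We show that they do, unconditionally, in communication and in memory. If the items of a projection DPP of rank $r$ are split between two machines, one message of $r$ qubits yields an exact sample. A classical protocol needs $r^{2-o(1)}$ bits, for any number of rounds and any fixed total variation error below one. The exponent is optimal. Consequently, a classical simulator that reads a Givens circuit on $N$ qubits in $N^{o(1)}$ passes needs $N^{2-o(1)}$ bits of memory. The proof rests on a new result in random matrix theory: the sum of two independent random matrices, each of relative entropy at most $n^{2-\gamma}$ with respect to an $n\times n$ Gaussian matrix, is nearly singular about as often as a Gaussian matrix, or more.

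***Keywords—*** Determinantal point processes, free fermions, communication complexity, small singular values.

## 1 Introduction

DPPs were introduced by Macchi (1975) to describe free fermions. They are now a standard subsampling tool in machine learning (Kulesza and Taskar, 2012) and numerical linear algebra (Dereziński and Mahoney, 2021). Bardenet, Fanuel, and Feller (2023) asked whether this physical origin makes DPPs easier to sample on a quantum computer. Building on Wecker et al. (2015) and Jiang et al. (2018), they sample a projection DPP with a circuit of Givens rotations, which they obtain from a QR decomposition distributed over several processors. Related circuits are due to Kerenidis and Prakash (2022) and Fanuel and Bardenet (2025).

These works compare quantum circuits with particular classical algorithms. To our knowledge, no advantage over *all* classical samplers has been proved. There is reason to doubt that one exists, since free fermions on $N$ modes can be simulated by updating an $N\times N$ matrix (Terhal and DiVincenzo, 2002).

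Our main contribution is to show that the quadratic size of this matrix is unavoidable. Two machines that each hold part of the items can sample a projection DPP of rank $r$ by sending $r$ qubits. Classically, they must exchange almost as many bits as there are entries in an $r\times r$ matrix. With fewer bits, a single output suffices to tell their sampler from the DPP.

Large gaps between quantum and classical communication are known for other tasks (Raz, 1999; Klartag and Regev, 2011). The closest result for sampling is by Montanaro (2019), who shows that simulating an arbitrary measurement of a state of dimension $d$ takes $\Omega(d)$ bits. Encoding his problem by one fermion on $d$ modes gives a bound that is only linear in the number of modes. Quadratic memory bounds have been obtained by Karanjai, Wallman, and Bartlett (2018) for stabilizer circuits, and by Calegari, Bermejo-Vega, and Oszmaniec (2021) for fermionic linear optics. These count the internal states of a simulator that answers sequences of measurements, and do not cover interaction or several passes.

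On the side of linear algebra, quadratic communication bounds are known for deciding singularity over finite fields (Sun and Wang, 2012; Sherstov and Storozhenko, 2024) and for integer matrices with long entries (Wang, 2026). They rely on arithmetic structure, and they apply to quantum protocols too. Here the parties choose the submatrix themselves, and we need an argument that fails for quantum protocols.

Our second contribution is such an argument. A DPP repels nearly singular submatrices. We show that a classical protocol cannot, because its two inputs remain independent given the transcript. For Gaussian matrices, the smallest singular value is well understood (Edelman, 1988). We only assume independence of two summands and a bound on their relative entropy. Within each summand, the entries may depend on each other arbitrarily.

Section 2 states the results, and Section 3 collects entropy inequalities. Section 4 proves the random matrix theorem, from which Section 5 deduces the lower bounds. The proofs of three lemmas are deferred to Appendix A.

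**Notations.** We identify a subspace $W$ with any matrix whose columns form an orthonormal basis of $W$. We write $P_W$ for its projector, and $W\ominus W'=W\cap W'^\perp$ when $W'\subseteq W$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $A^+$ is the pseudo-inverse. A *Gaussian matrix* has independent real $\mathcal N(0,1)$ entries. We write $a\lesssim b$ for $a\le cb$ with a universal constant $c$, and $\lesssim_\tau$ if $c$ may depend on $\tau$.

## 2 Sampling a DPP on two machines

Let $Q\in\mathbb C^{r\times N}$ have orthonormal rows. The projection DPP with kernel $Q^*Q$ gives probability $|\det Q_I|^2$ to each set $I$ of $r$ columns. It is the law of the occupied modes of the Slater determinant whose orbitals are the rows of $Q$. A circuit of Givens rotations on neighbouring qubits acts on this state by multiplying $Q$ on the right by a unitary matrix. Up to phases, every unitary is obtained with $O(N^2)$ rotations; see Bardenet et al. (2023, Sections 4 and 5).

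**Definition 2.1 (Two-machine sampling).** Write $Q=(Q_A\,|\,Q_B)$. Alice receives $Q_A$ and Bob receives $Q_B$. They exchange messages, and then each outputs a set of items. The union should follow $\mathrm{DPP}(Q^*Q)$. The cost is the worst-case total length of the messages. Local computation and shared randomness are free.

**Proposition 2.2 (Upper bounds).** *One message of $r$ qubits suffices to sample exactly. One message of $O(r^2\log(2r/\epsilon))$ bits suffices for total variation error $\epsilon$.*

*Proof.* Both parties know $G=(I-Q_AQ_A^*)^{1/2}=(Q_BQ_B^*)^{1/2}$. After padding with $r$ zero columns, Bob can write $(Q_B\,|\,0)=GV$, where $V$ has orthonormal rows.

Alice prepares the Slater determinant of $(Q_A\,|\,G)$ and sends its last $r$ qubits. Bob appends empty modes and applies the circuit of a unitary whose first $r$ rows are $V$. The joint state is the Slater determinant of $(Q_A\,|\,Q_B\,|\,0)$, and each party measures its own qubits.

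Classically, Alice draws her part $I$ of the sample from its marginal $\mathrm{DPP}(Q_A^*Q_A)$. Let the rows of $R$ be a basis of the left kernel of $Q_I$, and let $R'$ be an orthonormalization of the rows of $RG$. Given $I$, Bob's part $J$ has probability $|\det(R'V_J)|^2$. It is enough to send $R'$ with entrywise precision $\epsilon/\mathrm{poly}(r)$. ∎

**Theorem 2.3 (Classical lower bound).** *Fix $\gamma\in(0,1)$. There are distributions on pairs $(O_A,O_B)$ of real orthogonal $r\times r$ matrices with the following property. On input $Q=(O_A\,|\,O_B)/\sqrt2$, the output of any classical protocol of cost at most $r^{2-\gamma}$ is at average total variation distance $1-o(1)$ from $\mathrm{DPP}(Q^\top Q)$, as $r\to\infty$.*

**Corollary 2.4 (Memory of a simulator).** *Fix $\gamma>0$ and $\epsilon<1$. Consider circuits on $N=2r$ qubits, the first $r$ of them initially occupied, made of $O(N^2)$ Givens rotations on neighbouring qubits with angles of $O(\log N)$ bits. Suppose that a classical algorithm reads the list of gates in $p$ passes with $s$ bits of memory, and samples the final measurement within total variation $\epsilon$. Then $ps\ge N^{2-\gamma}$ for all large $N$.*

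A quantum computer performs this task exactly, in one pass, with $N$ qubits.

To state the random matrix result, let $D(Z)$ be the relative entropy of the law of a random matrix $Z$ with respect to that of a Gaussian matrix of the same shape. For an $n\times n$ matrix $M$, set
$$\psi(M)=\|M^{-1}\|_F^2/n .$$

**Theorem 2.5 (Small singular values of an independent sum).** *Fix $\gamma,\epsilon>0$, and let $n$ be a large enough power of two. Let $X,Y$ be independent real random $n\times n$ matrices with $D(X)+D(Y)\le n^{2-\gamma}$. Then, for all $\theta\in(0,1]$,*
$$\mathbb E\min\{1,\theta\,\psi(X+Y)\}\ \ge\ n^{-\epsilon}\sqrt\theta .$$

For Gaussian matrices, the left-hand side is of order $\sqrt\theta$. Independence is essential: conditioning a Gaussian pair on $\psi(X+Y)$ being bounded costs only constant relative entropy.

## 3 Relative entropy on subspaces

### 3.1 Entropy inequalities

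We write $D(Z\mid\mathcal R)$ for the relative entropy of the conditional law of $Z$ given $\mathcal R$. It is a random variable. Let $Z$ have $p$ rows and $D(Z)<\infty$. For a subspace $W\subseteq\mathbb R^p$, put
$$\Delta(W)=D(W^\top Z).$$
This function is increasing and lower semicontinuous. For $W'\subseteq W$, the chain rule gives
$$\Delta(W)-\Delta(W')=\mathbb E\,D\big((W\ominus W')^\top Z\mid W'^\top Z\big).$$
Further conditioning increases the expected relative entropy. Therefore
$$\Delta(W)-\Delta(W\ominus W_0)\le\Delta(W^+)-\Delta(L)\quad\text{if } W_0\subseteq W\subseteq W^+,\ L\subseteq W^+\ominus W_0. \tag{1}$$

We use two classical inequalities; see Lehec (2013) for both. The first is due to Talagrand (1996): $Z$ can be coupled with a Gaussian matrix $G$ so that
$$\mathbb E\|Z-G\|_F^2\le2D(Z). \tag{2}$$
The second is the geometric Brascamp–Lieb inequality: for a random subspace $W$,
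$$\mathbb EP_W\preceq\kappa I\quad\Longrightarrow\quad\mathbb E\Delta(W)\le\kappa D(Z). \tag{3}$$
Applied to conditional laws, (3) also holds for $\Delta(L+\cdot)-\Delta(L)$, for any fixed $L$ orthogonal to $W$.

We need a version of (3) that tolerates a few predictable directions. Call a random subspace *regular* if, given its dimension, its law is absolutely continuous with respect to the uniform law.

**Lemma 3.1 (Brascamp–Lieb with exceptional directions).** *Let $W$ be regular and $\kappa>0$. There is a subspace $S$, depending only on $\kappa$ and the law of $W$, such that*
$$\kappa\dim S\le\mathbb E\operatorname{tr}(P_SP_W), \tag{4}$$
$$\mathbb E\Delta(W)\le\Delta(S)+\kappa D(Z), \tag{5}$$
$$\mathbb E\big[\Delta(W)-\Delta(W\ominus(W\cap S^\perp))\big]\le\kappa D(Z). \tag{6}$$

The proof, in Appendix A.1, uses a one-sided variant of the matrix scaling of Tyler (1987) and Forster (2002).

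### 3.2 Revealing part of a pair

A *pair of size $n$* consists of independent $n\times n$ random matrices $X,Y$ of finite relative entropy. Their laws are absolutely continuous, so the kernels below have their generic dimensions almost surely.

We shall *reveal* data one piece at a time. Each piece is fresh independent randomness, or a function of $X$ and the earlier data, or a function of $Y$ and the earlier data. Given the revealed data, $X$ and $Y$ stay independent, and revealing a function of $Y$ does not change the conditional law of $X$. Conditioning in this way goes back to the lower bounds for set disjointness (Razborov, 1992; Bar-Yossef et al., 2004). All subspaces that depend on the data are chosen measurably, by the standard selection theorems.

Finally, let $M$ be invertible, and let $U,V$ be subspaces of equal dimension. If $U^\top M$ vanishes on $V^\perp$, or if $MV\subseteq U$, then direct multiplication gives
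$$(U^\top MV)^{-1}=V^\top M^{-1}U. \tag{7}$$

## 4 From a large pair to a small one

Revealing rows or columns of a Gaussian matrix leaves a smaller Gaussian matrix that controls the inverse. This fact underlies the query lower bounds of Braverman et al. (2020). In our setting, the difficulty is that all the relative entropy might sit in the part that remains. We show how to divide the size by an arbitrarily large constant while multiplying the relative entropy *per entry* by a universal one.

**Proposition 4.1 (One reduction step).** *Let $\tau\le1/8$ and $n$ be powers of two, with $n$ large in terms of $\tau$. Let $(X,Y)$ be a pair of size $n$ with $D(X)+D(Y)=\delta n^2$. One can reveal data $\mathcal R$ that determine a success event $\mathcal G$, and define on $\mathcal G$ two matrices $X',Y'$ of size $n'=\tau n/4$, independent given $\mathcal R$, such that*

1. $\mathbb P(\mathcal G^c)\lesssim_\tau\delta+1/n$;
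2. $\mathbb E[(D(X'\mid\mathcal R)+D(Y'\mid\mathcal R))1_{\mathcal G}]\le c_\star\delta n'^2$, *with $c_\star$ universal;*
3. $\mathbb E[\psi(X'+Y')1_{\mathcal G}\mid X,Y]\le8\,\psi(X+Y)$.

The proof occupies Sections 4.1 and 4.2, each of which gains a factor $\tau$. Write
$$D=\delta n^2,\qquad b=1+D/n,\qquad p=n/2,\qquad m=\tau n.$$

### 4.1 Choosing the rows

Split $X=(X_L\,|\,X_R)$ and $Y=(Y_L\,|\,Y_R)$ into blocks of $p$ columns. Reveal $X_L$, $Y_L$, and an independent uniform subspace $H\subseteq\mathbb R^n$ of dimension $m$. Define
$$A=X_L+Y_L,\qquad C=\ker A^\top,\qquad F=C\cap H^\perp,\qquad U=C\ominus F .$$
Then $\dim C=p$. Given $(X,Y)$, the space $U=P_CH$ is a uniform $m$-dimensional subspace of $C$. In this subsection,
$$\Delta(W)=D(W^\top X_R\mid X_L),\qquad\text{so that}\qquad\mathbb E\Delta(\mathbb R^n)\le D.$$

**Lemma 4.2 (The last rows carry little entropy).** *There is a subspace $S_A$, determined by the revealed data, such that*
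$$\mathbb E\dim S_A\lesssim_\tau b,\qquad\mathbb E[\Delta(C+S_A)-\Delta(F+S_A)]\lesssim\tau D .$$

This does not follow from the chain rule, since $U$ comes last within $C$. Instead, we compare $C$ with a second space that also contains $F$.

Given $H$ and $P_{H^\perp}Y_L$, let $\tilde Y_L$ be a conditionally independent copy of $Y_L$, drawn independently of $X$. It is used only in the analysis. Define $\tilde A,\tilde C,\tilde U$ by replacing $Y_L$ with $\tilde Y_L$. Since $\tilde A-A$ has range in $H$, the space $F$ is unchanged. Moreover, $(X_L,F,C)$ and $(X_L,F,\tilde C)$ have the same law.

**Lemma 4.3 (Geometry of the two kernels).** *There are universal constants $\rho\in(0,1)$ and $c_0$ such that:*

1. *The number $k$ of singular values of $P_UP_{\tilde U}$ above $\rho$ satisfies $\mathbb Ek\lesssim b$.*
2. *Let $W=(C+\tilde C)\ominus C$. For every subspace $S$ determined by $(X_L,Y_L)$,*
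$$\mathbb E\operatorname{tr}(P_SP_W)\le c_0(\tau\,\mathbb E\dim S+b).$$

The proof is in Appendix A.2.

*Proof of Lemma 4.2.* If $D=0$, take $S_A=0$. Otherwise, for $\lambda>0$, define
$$\Delta^\lambda(L)=\sup_S\,[\Delta(L+S)-\lambda\dim S],$$
and put
$$x(\lambda)=\mathbb E\Delta^\lambda(C)=\mathbb E\Delta^\lambda(\tilde C),\qquad y(\lambda)=\mathbb E\Delta^\lambda(F),\qquad z(\lambda)=\mathbb E\Delta^\lambda(C+\tilde C).$$
These three functions are nonincreasing, with values in $[0,D]$.

*Step 1: the entropies of $C$ and $\tilde C$ above $F$ partly add up.* Let $S,\tilde S$ be arbitrary, with total dimension $s$. Put $L=(C+S)\ominus F$ and $\tilde L=(\tilde C+\tilde S)\ominus F$. The matrix $P_LP_{\tilde L}-P_UP_{\tilde U}$ has rank at most $s$. Hence at most $k+s$ principal angles between $L$ and $\tilde L$ have cosine above $\rho$.

Let $J$ be the span of the corresponding principal vectors, so that $\dim J\le2(k+s)$. This space is invariant under $P_L$ and $P_{\tilde L}$, and $P_L+P_{\tilde L}\preceq(1+\rho)I$ on $J^\perp$. Apply (3) inside $C+\tilde C+S+\tilde S$, conditionally on the rows $F+J$, to a fair choice between $L\cap J^\perp$ and $\tilde L\cap J^\perp$. Together with monotonicity, this gives
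$$\Delta(C+S)+\Delta(\tilde C+\tilde S)\le(1+\rho)\Delta(C+\tilde C+S+\tilde S)+(1-\rho)\Delta(F+J).$$
The right-hand side is at most
$$(1+\rho)\Delta^{\lambda/4}(C+\tilde C)+(1-\rho)\Delta^{\lambda/4}(F)+\lambda s+\lambda k/2 .$$
Subtract $\lambda s$, optimize over $S$ and $\tilde S$, and take expectations:
$$2x(\lambda)\le(1+\rho)z(\lambda/4)+(1-\rho)y(\lambda/4)+O(\lambda b). \tag{8}$$

*Step 2: passing from $C$ to $C+\tilde C$ adds little.* Fix $\mu>0$. Let $S'$ attain the supremum defining $\Delta^\mu(C+\tilde C)$ up to $\tau D$, and put $W'=(C+\tilde C+S')\ominus C$. This space contains $W$ with codimension at most $\dim S'$.

Condition on $(X_L,Y_L)$, which fixes $C$ and $\Delta$. Make $W'$ regular by applying an independent rotation of $C^\perp$, uniform in a small neighbourhood of the identity. By lower semicontinuity and Fatou's lemma, the neighbourhood can be chosen so that the conditional mean of $\Delta(C+W')$ decreases by at most $\tau D$, and every $\operatorname{tr}(P_SP_{W'})$ changes by at most $1$.

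Apply Lemma 3.1 in $C^\perp$, conditionally on the rows $C$, with $\kappa=(c_0+1)\tau$. It provides a subspace $S$ determined by $(X_L,Y_L)$. By (5),
$$\mathbb E\Delta(C+\tilde C+S')\le\mathbb E\Delta(C+S)+O(\tau D).$$
By (4) and Lemma 4.3,
$$\tau\,\mathbb E\dim S\le\mathbb E\dim S'+(c_0+1)b .$$
These two inequalities give
$$z(\mu)\le x(\tau\mu)+O(\tau D+\mu b). \tag{9}$$

*Step 3: choosing the penalty.* With $\lambda'=\tau\lambda/4$, inequalities (8) and (9) yield
$$(1-\rho)\big(x(\lambda')-y(\lambda')\big)\le2\big(x(\lambda')-x(\lambda)\big)+O(\tau D+\lambda b).$$
Let $\lambda_j=(\tau/4)^j\tau D/b$ for $0\le j\le1/\tau$. One of the increments $x(\lambda_{j+1})-x(\lambda_j)$ is at most $\tau D$. For the corresponding $\lambda=\lambda_{j+1}$, we obtain $x(\lambda)-y(\lambda)\lesssim\tau D$.

Choose $S_A$ such that
$$\Delta(F+S_A)-\lambda\dim S_A\ge\max\{0,\Delta^\lambda(F)-\tau D\}.$$
Then $\mathbb E\dim S_A\le D/\lambda\lesssim_\tau b$. Also, $\Delta(C+S_A)-\Delta(F+S_A)\le\Delta^\lambda(C)-\Delta^\lambda(F)+\tau D$, whose mean is $O(\tau D)$. ∎

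Exchanging the roles of $X$ and $Y$ gives a subspace $S_B$ for the same $C$ and $F$. Declare failure if $\dim S_A+\dim S_B>m/2$. This has probability $\lesssim_\tau b/n$. Otherwise choose
$$U_0\subseteq U\cap S_A^\perp\cap S_B^\perp,\qquad\dim U_0=\ell:=m/2=\tau p.$$
Define
$$X_1=(C\ominus U_0)^\top X_R,\qquad X_2=U_0^\top X_R,$$
and likewise $Y_1,Y_2$. Let $\mathcal R_0$ be the data revealed so far. By (1) and Lemma 4.2, with the expectation restricted to success,
$$\mathbb E\big[D(X_2\mid X_1,\mathcal R_0)+D(Y_2\mid Y_1,\mathcal R_0)\big]\lesssim\tau D. \tag{10}$$

### 4.2 Choosing the columns

The next lemma says that $X_1$ alone reveals little about the kernel of $X_1+Y_1$. It is proved in Appendix A.3.

**Lemma 4.4 (The kernel is spread out).** *Let $X_1,Y_1$ be independent $(p-\ell)\times p$ matrices with $\ell=\tau p\ge4$ and $D(X_1)+D(Y_1)\le D'$. Let $V=\ker(X_1+Y_1)$. There is a universal $c_1$ such that, for every subspace $S$ determined by $X_1$,*
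$$\mathbb E\operatorname{tr}(P_SP_V)\le c_1\tau\,\mathbb E\dim S+O_\tau(1+D'/p).$$

*End of the proof of Proposition 4.1.* Work conditionally on $\mathcal R_0$. The conditional value of $D'$ has mean at most $D$. Given $X_1$, the space $V$ is regular and independent of $X_2$. Apply Lemma 3.1 to $Z=X_2^\top$ and $W=V$, with $\kappa=(c_1+1)\tau$. This gives a subspace $S_A'$ determined by $X_1$. By (4) and Lemma 4.4, its dimension has overall mean $\lesssim_\tau b$. Define $S_B'$ symmetrically.

Reveal $X_1$ and $Y_1$. Declare failure if $\dim S_A'+\dim S_B'>\ell/2$. This again has probability $\lesssim_\tau b/n$, which proves item 1. Otherwise choose a subspace $V_0\subseteq V$ of dimension $\ell/2$ that is orthogonal to $S_A'$ and $S_B'$, and put $V_1=V\ominus V_0$.

Reveal $X_2V_1$ and $Y_2V_1$. Let $U_1$ be the left kernel of $(X_2+Y_2)V_1$, which has dimension $\ell/2=n'$. Set
$$X'=U_1^\top X_2V_0,\qquad Y'=U_1^\top Y_2V_0 .$$
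By (6) and (10), the conditional relative entropies of $X_2V_0$ and $Y_2V_0$ have total mean $\lesssim\kappa\tau D\lesssim\delta n'^2$. Keeping only the rows $U_1$ cannot increase them. This proves item 2.

Let $M=X+Y$. Three applications of (7) show that $(X'+Y')^{-1}$ is obtained from $M^{-1}U$ by multiplication with contractions. Since $U$ is uniform in $C$ given $(X,Y)$,
$$\mathbb E[\psi(X'+Y')1_{\mathcal G}\mid X,Y]\le\frac1{n'}\,\frac mp\,\|M^{-1}\|_F^2=8\psi(M).\qquad∎$$

### 4.3 Proof of Theorem 2.5

*The case of small entropy.* Consider first a pair of any size with $D(X)+D(Y)\le10^{-3}$. We claim that
$$\mathbb E\min\{1,\theta\psi(X+Y)\}\ge\sqrt\theta/24. \tag{11}$$
Reveal all rows of $X$ and $Y$ except the $i$th. Let $v$ be a unit vector orthogonal to the revealed rows of $M=X+Y$. Then $\|M^{-1}e_i\|=1/|\alpha+\beta|$, where $\alpha=e_i^\top Xv$ and $\beta=e_i^\top Yv$ are conditionally independent. By the inequalities of Markov and Pinsker, with probability at least $1/2$, both conditional laws are within total variation $0.04$ of $\mathcal N(0,1)$.

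Cut $[-1,1]$ into at most $3/\sqrt\theta$ intervals of length at most $\sqrt\theta$. Let $p_j$ and $q_j$ be their conditional probabilities under $\alpha$ and $-\beta$. On the above event, $\sum_j\min(p_j,q_j)\ge1/2$, so $\sum_jp_jq_j\ge\sqrt\theta/12$ by Cauchy–Schwarz. Hence $\mathbb P(\theta\|M^{-1}e_i\|^2\ge1)\ge\sqrt\theta/24$. Since $\psi(M)$ is the average of the $\|M^{-1}e_i\|^2$, concavity gives (11).

*The general case.* We may assume $\gamma\le1$ and $\epsilon\le\gamma/10$. Fix $\tau$ so small that $\max(c_\star,8)\le(4/\tau)^{\epsilon/2}$. Let $n_j=(\tau/4)^jn$, and let $J$ be the last index with $n_J\ge n^{\gamma/10}$. Then $\max(c_\star,8)^J\le n^{\epsilon/2}$.

Apply Proposition 4.1 $J$ times, each time to the current conditional laws. After $j$ steps, let $\delta_jn_j^2$ be the conditional relative entropy of the current pair, and let $\psi_j$ be the value of $\psi$ at its sum. Set both to zero after a failure. Then
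$$\mathbb E\delta_j\le n^{-0.9\gamma},\qquad\mathbb E[\psi_J\mid X,Y]\le8^J\psi_0 .$$
The total failure probability is $\lesssim_\tau(n^{-0.9\gamma}+n^{-\gamma/10})\log n=o(1)$. Moreover, $\mathbb E\delta_Jn_J^2\lesssim_\tau n^{-0.7\gamma}$. So (11) applies to the final pair with probability $1-o(1)$. By Jensen's inequality,
$$\mathbb E\min\{1,\theta\psi_0\}\ge\mathbb E\min\{1,\theta8^{-J}\psi_J\}\ge\frac{1-o(1)}{24}\,n^{-\epsilon/4}\sqrt\theta .\qquad∎$$

## 5 From small singular values to sampling

### 5.1 From sums to orthonormal families

In the sampling problem, each party owns whole columns. We reduce this case to that of a sum.

**Proposition 5.1 (Two independent orthonormal families).** *Fix $\gamma\in(0,1]$ and $\epsilon>0$. Let $n$ be large and $|a-n/2|\le n^{3/4}$. Let $T_A,T_B$ be independent random matrices with orthonormal columns, of sizes $n\times a$ and $n\times(n-a)$. Assume that their total relative entropy with respect to the uniform laws is at most $n^{2-\gamma}$. Then $T=(T_A\,|\,T_B)$ satisfies, for all $\theta\in(0,1]$,*
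$$\mathbb E\min\{1,\theta\|T^{-1}\|_F^2/n^2\}\ge n^{-\epsilon}\sqrt\theta .$$

*Proof.* Let $R_A=(G^\top G)^{1/2}$ for an independent $n\times a$ Gaussian matrix $G$, and define $R_B$ likewise. Reveal a uniform orthogonal matrix $\Omega$, and put
$$X=\Omega T_AR_A,\qquad Y=\Omega T_BR_B,\qquad M=(X\,|\,Y).$$
Uniform $T_A,T_B$ would give Gaussian $X,Y$. So, given $\Omega$, we have $D(X)+D(Y)\le n^{2-\gamma}$ by data processing.

Let $m$ be the largest power of two not exceeding $n^{1-\gamma/5}$, and let $U$ be the span of the last $2m$ coordinate vectors. The inverse Wishart means are $\mathbb ER_A^{-2}=I/(n-a-1)$ and $\mathbb ER_B^{-2}=I/(a-1)$. Hence
$$\mathbb E\big[\|M^{-1}U\|_F^2\mid T\big]\le\frac{2m}n\cdot\frac3n\,\|T^{-1}\|_F^2. \tag{12}$$

Reveal the first $n-2m$ rows of $M$. Let $V$ be their kernel, and split its rows into $V_A$ and $V_B$ according to the two parties. Put $\Gamma=2V_A^\top V_A$. Then $\Gamma-I=V^\top\Sigma V$, where $\Sigma=\mathrm{Diag}(I_a,-I_{n-a})$.

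Let $\zeta=n^{-\gamma/20}$. Declare failure if more than $m$ eigenvalues of $\Gamma$ lie outside $[1-\zeta,1+\zeta]$. This forces $\|\Gamma-I\|_F\ge\zeta\sqrt m$. For a uniform $V$, the second moments of the entries give
$$\mathbb E\|\Gamma-I\|_F^2\lesssim m^2/n+m(\operatorname{tr}\Sigma/n)^2\lesssim mn^{-\gamma/5}.$$
The map $V\mapsto\|V^\top\Sigma V\|_F$ is $2$-Lipschitz. A $1$-Lipschitz function on $SO(n)$ exceeds its mean by $s$ with probability at most $e^{-cns^2}$ (Meckes, 2019, Theorem 5.17). Thus a uniform $V$ fails with probability at most $\exp(-c'\zeta^2mn)$.

An event of reference probability $q$ has probability at most $(d+\log2)/\log(1/q)$ under a law of relative entropy $d$. The actual failure probability is therefore $\lesssim n^{2-\gamma}/(\zeta^2mn)=o(1)$.

On success, choose the basis of $V$ so that $\Gamma$ is diagonal, with its last $m$ entries within $\zeta$ of $1$. Call this last block $\Gamma_0$. Both $V_A$ and $V_B$ now have orthogonal columns, and
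$$\sqrt2\,U^\top MV=\hat X\,\Gamma^{1/2}+\hat Y(2I-\Gamma)^{1/2},$$
where $\hat X$ and $\hat Y$ consist of orthonormal coordinates of $U^\top X$ and $U^\top Y$.

Reveal the first $m$ columns of $\hat X$ and $\hat Y$. Restrict both summands to their last $m$ columns, and to the left kernel of the first $m$ columns of their sum. This gives a pair $(X',Y')$ of size $m$. By (7) and (12),
$$\mathbb E[\psi(X'+Y');\text{ success}\mid T]\le3\|T^{-1}\|_F^2/n^2. \tag{13}$$

For a random $m\times m$ matrix $Z$, a change of variables and (2) give
$$D(Z\Gamma_0^{1/2})=D(Z)-\tfrac m2\log\det\Gamma_0+\tfrac12\mathbb E\operatorname{tr}\big(Z(\Gamma_0-I)Z^\top\big)\lesssim D(Z)+\zeta m^2 .$$
The same holds with $2I-\Gamma_0$. So the conditional relative entropy of $(X',Y')$ has mean $\lesssim n^{2-\gamma}+\zeta m^2\lesssim\zeta m^2$, and it is at most $m^{2-\gamma/40}$ with probability $1-o(1)$. Apply Theorem 2.5 conditionally, with $\epsilon/2$ and $\theta/3$. Then (13) and Jensen's inequality conclude the proof. ∎

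### 5.2 Proof of Theorem 2.3

*The inputs.* Let $n=\lfloor r^{1-\gamma/8}\rfloor$ and $t=\lfloor r/n\rfloor$. Each of $O_A$ and $O_B$ is block diagonal, with $t$ uniform orthogonal blocks of size $n$, completed by an identity block. All the blocks are independent.

*The test.* Given a set of items, call block $i$ *balanced* if exactly $n$ of its $2n$ items are selected, and the number of them that belong to Alice is within $n^{3/4}$ of $n/2$. In that case, let $T_i$ be the $n\times n$ matrix of the selected unit vectors, and put
$$\xi_i=\min\{1,\ t^{-3/2}\|T_i^{-1}\|_F^2/n^2\}.$$
Put $\xi_i=1$ if the block is unbalanced or $T_i$ is singular. The set *passes* if $\sum_i\xi_i<1$.

*The DPP passes.* In each block, the DPP is that of an $n\times2n$ matrix $Q'$ with orthonormal rows. Its kernel restricted to Alice's items is $I/2$, so the number of her selected items is binomial. The block is thus unbalanced with probability at most $2e^{-2\sqrt n}$.

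The next computation is standard for volume sampling (Avron and Boutsidis, 2013). For invertible $Q'_I$, the product $(\det Q'_I)^2\|(Q'_I)^{-1}\|_F^2$ is the sum of the squared minors of order $n-1$ of $Q'_I$. Each set of $n-1$ columns lies in $n+1$ sets $I$. By Cauchy–Binet, $\mathbb E\|(Q'_I)^{-1}\|_F^2\le n(n+1)$. As $T_i=\sqrt2\,Q'_I$, we get, for every input,
$$\mathbb E\sum_i\xi_i\le t\big(t^{-3/2}+2e^{-2\sqrt n}\big)=o(1).$$

*A cheap protocol fails.* Fix all the randomness of the protocol; the bound below is uniform in this choice. Let $\Pi$ consist of the transcript and the two output sets. It takes at most $2^{r^{2-\gamma}+4r+1}$ values, and each value corresponds to a product set of inputs.

Let $\mathcal F_i$ be generated by $\Pi$ and the first $i$ blocks of both parties. Given $\mathcal F_{i-1}$, the two $i$th blocks are independent, and the selected indices are fixed. Let $d_i$ be the total conditional relative entropy of these two blocks with respect to the uniform law. By the chain rule, $\sum_i\mathbb Ed_i$ is the Shannon entropy of $\Pi$, which is $O(r^{2-\gamma})$. Hence
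$$\mathbb P\big(\max_id_i>n^{2-\gamma/2}\big)\lesssim r^{-\gamma/4}.$$

When $d_i\le n^{2-\gamma/2}$, Proposition 5.1 with $\epsilon=\gamma/64$ gives
$$\mathbb E[\xi_i\mid\mathcal F_{i-1}]\ge n^{-\gamma/64}t^{-3/4}\ge t^{-7/8}.$$
This also holds trivially for an unbalanced block. Since $e^{-\xi}\le1-\xi/2$ on $[0,1]$, successive conditioning yields
$$\mathbb E\prod_{i\le t}\big(e^{-\xi_i}1\{d_i\le n^{2-\gamma/2}\}\big)\le\exp(-t^{1/8}/2).$$
So the protocol passes with probability at most $\exp(1-t^{1/8}/2)+O(r^{-\gamma/4})=o(1)$, on average over the inputs. The DPP passes with probability $1-o(1)$ on every input. ∎

### 5.3 Proof of Corollary 2.4

We may assume $\gamma<1$. Factor the input of Theorem 2.3 as
$$Q=\tfrac1{\sqrt2}(I\,|\,I)\ \mathrm{Diag}(O_A,I)\ \mathrm{Diag}(I,O_B).$$
Changing the sign of a column does not change the DPP, so we may assume $\det O_A=\det O_B=1$. The circuit for $Q$ then consists of a fixed part, a part known to Alice, and a part known to Bob. Rounding the angles to $O(\log N)$ bits changes its output law by $o(1)$.

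The parties simulate the algorithm by handing over its memory at most twice per pass. This costs $O(ps)$ bits. Theorem 2.3, applied with $\gamma/2$, concludes the proof. ∎

## 6 Discussion

The question of Bardenet et al. (2023) thus has a positive answer for communication and for memory. The advantage is quadratic, and Proposition 2.2 shows that it cannot be larger in the two-machine problem. The lower bounds also apply to samplers of Pfaffian point processes, since these contain the projection DPPs. Several questions remain.

First, we lose a factor $r^{o(1)}$. Its main source is the constant $c_\star$, which is paid at every scale. We expect that $\Omega(r^2)$ bits are needed at small constant error.

Second, our results say nothing about running time. They allow unlimited local computation, and they only constrain how information is moved and stored.

Finally, the test of Section 5.2 needs one sample and $t$ matrix inversions, but a single readout error makes it fail. Our constants are also far from practical. It would be interesting to know how much of the advantage survives noise.

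## Appendix A Mathematical details

### A.1 Proof of Lemma 3.1

If $\kappa p\le\mathbb E\dim W$, take $S=\mathbb R^p$. Otherwise, we maximize
$$f(T)=\kappa\log\det T-\mathbb E\log\det(W^\top TW)\qquad\text{over } 0\prec T\preceq I .$$

*A maximizer exists.* Let $\Lambda=-\log\det T$ and $d=\dim W$. By interlacing, $-\log\det(W^\top TW)\le\Lambda$. If $E_d$ consists of $d$ leading eigenvectors of $T$, we also have
$$\det(W^\top TW)\ge(\det T)^{d/p}\det(W^\top E_d)^2 .$$
By regularity, $\mathbb P(\det(W^\top E_d)^2\le u)\le\omega(u)$, where $\omega(u)\to0$ as $u\to0$, uniformly in $T$. Thus
$$f(T)\le-\big(\kappa-\mathbb Ed/p-\omega(u)\big)\Lambda+\log(1/u).$$
For small $u$, this shows that the superlevel sets of $f$ are compact.

*First-order conditions.* Let $T$ be a maximizer, $S$ the range of $I-T$, and $\bar P=\mathbb EP_{T^{1/2}W}$. The derivative of $f$ along $s\mapsto T^{1/2}(I+sB)T^{1/2}$ at zero is $\kappa\operatorname{tr}B-\operatorname{tr}(\bar PB)$. Every $B\preceq0$ is a feasible direction, and so is $B=P_S$. Hence
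$$\bar P\preceq\kappa I,\qquad\kappa\dim S\le\operatorname{tr}(\bar PP_S).$$
Moreover, $T$ is the identity on $S^\perp$, so
$$\operatorname{tr}(P_{S^\perp}P_{T^{1/2}W})=\operatorname{tr}\big(W^\top P_{S^\perp}W\,(W^\top TW)^{-1}\big)\ge\operatorname{tr}(P_{S^\perp}P_W).$$
Subtracting both sides from $\dim W$ proves (4).

*The entropy bounds.* Stack an independent Gaussian matrix below $Z$. This extends $\Delta$ to subspaces of $\mathbb R^p\oplus\mathbb R^p$, with $\Delta(S\oplus\mathbb R^p)=\Delta(S)$ and total relative entropy $D(Z)$. Consider the isometrically parametrized subspaces
$$L=\{((I-T)^{1/2}z,\ T^{1/2}z)\},\qquad L^\perp=\{(T^{1/2}z,\ -(I-T)^{1/2}z)\}.$$
The projection of $(w,0)$ on $L^\perp$ has parameter $z=T^{1/2}w$. So $(W+L)\ominus L$ has mean projector at most $\kappa I$, and (3) gives
$$\mathbb E\Delta(W+L)-\Delta(L)\le\kappa D(Z).$$
Since $L\subseteq S\oplus\mathbb R^p$, this proves (5). Since $W\cap S^\perp$ is orthogonal to $L$, inequality (1) gives (6). ∎

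### A.2 Proof of Lemma 4.3

Let $Z$ be a random $a\times a'$ matrix with $a\ge2a'$. Call a singular value *bad* if it lies outside $[\sqrt a/10,\,2\sqrt a]$. All singular values of a Gaussian matrix of this shape lie in $[0.2\sqrt a,\,1.8\sqrt a]$, except with probability $2e^{-ca}$ (Davidson and Szarek, 2001). By (2) and the Hoffman–Wielandt inequality for singular values, the expected number of bad singular values of $Z$ is $\lesssim1+D(Z)/a$.

Put $B=H^\top(\tilde Y_L-Y_L)$, so that $\tilde A=A+HB$. Given $H$, the matrices $A/\sqrt2$, $\tilde A/\sqrt2$ and $B^\top/\sqrt2$ each have relative entropy at most $2D$, by the chain rule and data processing. Let $k_0$ be their total number of bad singular values. Then $\mathbb Ek_0\lesssim b$.

*Item 1.* The space $H$ is independent of $C$. Writing $H$ as the range of a Gaussian matrix shows that the smallest singular value of $P_CH$ is at least $1/30$, except with probability $O(e^{-cn})$. On this event, $\|H^\top u\|\ge\|u\|/30$ for all $u\in U$.

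Let $u\in U$ be orthogonal to the bad left singular vectors of $\tilde A$, with $H^\top u$ orthogonal to those of $B$. These are at most $k_0$ linear constraints. Since $A^\top u=0$,
$$\sqrt{8n}\,\|P_{\tilde C^\perp}u\|\ge\|\tilde A^\top u\|=\|B^\top H^\top u\|\ge\frac{\sqrt n}{300}\|u\|.$$
Thus $\|P_{\tilde U}u\|\le\rho\|u\|$ with $\rho=(1-10^{-6})^{1/2}$. By the min-max principle, $k\le k_0$ on this event. Off the event, $k\le m$, which contributes $O(1)$ to the mean.

*Item 2.* For $v\in\tilde C$, we have $A^\top v=-B^\top H^\top v$. Hence $P_{C^\perp}v=-A^{+\top}B^\top H^\top v$, and $W$ lies in the range of $A^{+\top}B^\top$.

Obtain $L$ from $A^{+\top}$ by replacing the singular values that come from bad ones with $n^{-1/2}$. All singular values of $L$ are then of order $n^{-1/2}$. Consider the vectors $z$ that are orthogonal to the bad left singular vectors of $B$ and satisfy $LB^\top z=A^{+\top}B^\top z$. They form a subspace of codimension at most $k_0$, on which $\|LB^\top z\|\gtrsim\|z\|$. The projector on its image is thus at most a constant times $LB^\top BL^\top$. With $R=L^\top P_S$, we obtain
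$$\operatorname{tr}(P_SP_W)\lesssim k_0+\|BR\|_F^2\lesssim k_0+\|H^\top\tilde Y_LR\|_F^2+\|H^\top Y_LR\|_F^2 .$$
The matrix $R$ is determined by $(X_L,Y_L)$. It satisfies $\|R\|^2\lesssim1/n$ and $\|R\|_F^2\lesssim\dim S/n$.

For the first norm, apply (2) to $H^\top\tilde Y_L$ given $(X_L,Y_L,H)$. Its conditional relative entropy has mean at most $D$, so
$$\mathbb E\|H^\top\tilde Y_LR\|_F^2\lesssim m\,\mathbb E\|R\|_F^2+D/n\lesssim\tau\,\mathbb E\dim S+b .$$
For the second norm, averaging over $H$ gives $\tau\,\mathbb E\|Y_LR\|_F^2$. Couple $Y_L$ with a Gaussian matrix $G$ by (2). Then
$$\|Y_LR\|_F^2\le2\|G\|^2\|R\|_F^2+2\|Y_L-G\|_F^2\|R\|^2 .$$
As $\mathbb E(\|G\|^2-4n)_+\lesssim1$, the mean of the right-hand side is $\lesssim\mathbb E\dim S+b$. ∎

### A.3 Proof of Lemma 4.4

Couple $X_1$ and $Y_1$ with Gaussian matrices $G$ and $G'$ by (2), using independent couplings. Put $M=X_1+Y_1$ and $M_0=G+G'$, so that $\mathbb E\|M-M_0\|_F^2\le4D'$.

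For $j\le p/2$, the $j$th smallest singular value of a $p\times p$ Gaussian matrix is $O(j/\sqrt p)$, except with probability $O(e^{-cj^2})$ (Szarek, 1991). Complete $M_0$ with $\ell$ independent rows, and use interlacing with $j=2\ell$. For $\eta=c'\ell/\sqrt p$ with a suitable universal $c'$, the event $\mathcal E$ that $M_0M_0^\top$ has at least $\ell$ eigenvalues at most $\eta^2$ then satisfies $p\,\mathbb P(\mathcal E^c)\lesssim_\tau1$.

Let $\Phi(M)=\eta^2(M^\top M+\eta^2I)^{-1}$, so that $P_V\preceq\Phi(M)$. The resolvent identity and the bound $\|M(M^\top M+\eta^2I)^{-1}\|\le1/(2\eta)$ give $\|\Phi(M)-\Phi(M_0)\|_F\le\|M-M_0\|_F/\eta$. By Cauchy–Schwarz,
$$\operatorname{tr}(P_SP_V)\le\operatorname{tr}(P_S\Phi(M_0))+\tau\dim S+\frac{\|M-M_0\|_F^2}{4\tau\eta^2}. \tag{14}$$
The last term has mean $\lesssim_\tau D'/p$.

Now condition on $(X_1,G)$, and fix a unit vector $w\in S$. Put $g=M_0w$ and $M_w=M_0(I-ww^\top)$. The Schur complement formula reads
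$$w^\top\Phi(M_0)w=\frac1{1+g^\top(M_wM_w^\top+\eta^2I)^{-1}g}.$$
Given $M_w$, the vector $g$ is Gaussian with identity covariance. Since $M_wM_w^\top\preceq M_0M_0^\top$, the event $\mathcal E$ implies that $M_wM_w^\top$ has $\ell$ eigenvalues at most $\eta^2$. On the latter event, which depends only on $M_w$, the denominator is at least $\chi/(2\eta^2)$. Here $\chi$ is a noncentral chi-square variable with $\ell$ degrees of freedom, so $\mathbb E\chi^{-1}\le1/(\ell-2)$. Hence
$$\mathbb E[w^\top\Phi(M_0)w\,1_{\mathcal E}\mid X_1,G]\le\frac{2\eta^2}{\ell-2}\lesssim\tau .$$
Sum over an orthonormal basis of $S$, bound the trace by $p$ on $\mathcal E^c$, and substitute in (14). ∎
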